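# THE EXACT ASYMPTOTIC GAIN FROM A SUSPECTED SYMMETRY IN UNIFORM ESTIMATION OF A HÖLDER DENSITY ON THE CIRCLE

Claude

*Autonomous unpublished manuscript*

## 1. Summary and introduction.

Suppose that $X_1,\dots,X_n$ are independent observations from a density $f$ on the circle. The density has a known positive lower bound and lies in a Hölder class of known order $\beta>0$ and known radius. Let $G$ be a given group of $k\ge2$ isometries of the circle. If $f$ is known to be invariant under $G$, averaging over $G$ multiplies the effective sample size by $k$. We determine how much of this factor survives, as $n\to\infty$, when invariance is only suspected and the procedure must remain valid on the whole class. Errors and widths at $x$ are measured relative to their natural scale $f(x)^\gamma$, where $\gamma=\beta/(2\beta+1)$. For simultaneous confidence bands, the best factors attainable uniformly over the invariant densities are

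$$\kappa_\infty=\frac{4(k-1)}{k}\quad\text{for the maximal width},\qquad \kappa_1=\min\Big\{k,\frac{4k}{k+1}\Big\}\quad\text{for the mean width}.\tag{1.1}$$

One band attains both, and its maximal width is also asymptotically minimax over the whole class. Hence the full gain is kept for the maximal width only if $k=2$, and for the mean width only if $k\le3$. For estimators under uniform loss, a pair of normalized limiting risks, $\rho_0$ over the invariant densities and $\rho_1$ over the whole class, can be achieved if and only if

$$\rho_0\ge k^{-\gamma},\qquad \rho_1\ge1,\qquad \rho_0+\rho_1\ge2\kappa_\infty^{-\gamma}.\tag{1.2}$$

In particular, one estimator can be asymptotically minimax on both classes when $k\le13$, whatever the given $\beta$. For Lipschitz densities this is possible exactly when $k\le51$.

The question comes from section 6 of Yamato [19]. He showed that replacing a kernel estimator $f_n(x)$ by $\frac12\{f_n(x)+f_n(-x)\}$ asymptotically halves the variance away from the origin when $f$ is symmetric. For the case where symmetry is in doubt, he suggested testing it first, but did not analyse the combined procedure. The difficulty is that any test will accept some asymmetric densities, and in the uniform norm their asymmetry can be of the same order as the estimation error.

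Kraft, Lepage and van Eeden [14] and Meloche [18] continued the study of symmetrized density estimators, taking symmetry as an assumption. Christie and Aston [4] study the effect of symmetries on rates of convergence in regression. A fixed finite group changes only the constant.

Exact constants for uniform loss on a single Hölder class are due to Korostelev [12] and Donoho [6], and for densities to Korostelev and Nussbaum [13]. Lepski and Tsybakov [16] found the corresponding constant for testing. The first two inequalities in (1.2) are results of this known type. The third inequality and the sufficiency of all three are the new part.

Low [17] and Genovese and Wasserman [9] showed that confidence intervals and bands valid on a large class cannot in general shrink at a faster rate on a subclass. The bands of [9] and of Hoffmann and Nickl [10] use preliminary tests, and avoid this obstacle by changing the object to be covered or by removing functions from the class. For a single real parameter, gains by a constant factor were studied by Bickel [3] and by Armstrong and Kolesár [1]. Here the whole density is covered and nothing is removed from the class. We know of no earlier exact constants for adaptation to symmetry in this setting.

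The constant $\kappa_\infty$ has a simple meaning. It is the factor by which the variance is reduced in

$$\frac12f_n(x)+\frac1{2(k-1)}\sum_{g\ne e}f_n(gx),\tag{1.3}$$

where $e$ is the identity of $G$. Thus Yamato's weight $\frac12$ on the point itself remains the right one for every $k$, if the maximal width is the criterion. The proofs combine optimal recovery [6] and the product priors customary for uniform loss with the detection boundary for sparse mixtures of Ingster [11] (see also Donoho and Jin [7]).

Section 2 fixes the notation. Section 3 gives a test of symmetry and describes what its acceptance implies. Section 4 constructs the band, and section 5 shows that (1.1) cannot be improved. Section 6 proves (1.2).

## 2. The kernel estimator.

Functions on the circle $T=\mathbb R/\mathbb Z$ are identified with periodic functions. Let $\ell$ be the largest integer smaller than $\beta$, and put

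$$[\varphi]=\sup_{x\ne y}\frac{|\varphi^{(\ell)}(x)-\varphi^{(\ell)}(y)|}{|x-y|^{\beta-\ell}}.$$

Fix $L>0$ and $0<b_0<1$. Let $\Sigma$ be the class of densities on $T$ with $[f]\le L$ and $f\ge b_0$, and let $\Sigma_G$ consist of its $G$-invariant members. The class $\Sigma$ is uniformly equicontinuous and has a finite upper bound $b_1$.

We use the following known fact ([6], [15]; see also [8]). Among all $\varphi\in L^2(\mathbb R)$ with $[\varphi]\le1$ and $\varphi(0)\ge1$, there is a unique $\psi$ of least norm $\|\psi\|$. It is even, satisfies $\psi(0)=1$, and vanishes outside some interval $[-R,R]$. For $\beta\le1$ it is $(1-|x|^\beta)_+$. Put

$$\lambda=\frac{\log n}{2\beta+1},\qquad M=e^\lambda,\qquad h_n=\Big(\frac{2\lambda}{nL^2\|\psi\|^2}\Big)^{1/(2\beta+1)},\qquad r_n=Lh_n^\beta.\tag{2.1}$$

Multiplying $n$ by $\kappa$ multiplies $r_n$ asymptotically by $\kappa^{-\gamma}$.

The risk of an estimator $f^*_n$ over a class $\mathcal F$ is

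$$R_n(f_n^*,\mathcal F)=\sup_{f\in\mathcal F}E_f\sup_x\frac{|f_n^*(x)-f(x)|}{r_nf(x)^\gamma}.$$

A band is a measurable family of intervals $C_n(x)$, $x\in T$, computed from the sample. It is *honest at level* $\alpha$ if

$$\limsup_{n\to\infty}\ \sup_{f\in\Sigma}P_f\{f(x)\notin C_n(x)\text{ for some }x\}\le\alpha.$$

Let $w_n(x)$ be the half-length of $C_n(x)$ divided by $r_nf(x)^\gamma$. The maximal width is $\|w_n\|_\infty=\sup_xw_n(x)$, and the mean width is $\|w_n\|_1=\int_Tw_n$.

Besides Bernstein's inequality, we need two standard results.

(P) The sample points falling in a set of probability $\pi$ are within total variation distance $\pi$ of a Poisson process with intensity $nf$ on that set. This follows from the same bound for the binomial and Poisson laws [2].

(GE) If $\log E\exp(2\lambda q\xi_n)=\lambda q^2+o(\lambda)$ for every real $q$, then $P(\xi_n>u)$ and $P(\xi_n<-u)$ are both $M^{-u^2+o(1)}$ for every $u\ge0$. This is a case of the Gärtner–Ellis theorem [5, Theorem 2.3.6].

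The first lemma is the bias bound of optimal recovery [6].

**LEMMA 1.** *We have $\int\psi\ge\|\psi\|^2$. Put $K=\psi/\int\psi$ and $p=\|\psi\|^2/\int\psi$. Then $|\int K\varphi-\varphi(0)|\le(1-p)[\varphi]$ whenever $[\varphi]<\infty$.*

PROOF. Suppose first that $[\varphi]<1$, and let $\varphi_1=\varphi-\varphi(0)+1$ on $[-R,R]$. Continue $\varphi_1$ by its Taylor polynomials of degree $\ell$ at $\pm R$, which does not increase the seminorm. Multiplication by a smooth cutoff at a large scale $A$ adds only $O(A^{\ell-\beta})$ to the seminorm. So $\varphi_1$ agrees on $[-R,R]$ with a member of the convex set in which $\psi$ has least norm, and therefore $\int\psi(\varphi_1-\psi)\ge0$. Applying this to $\pm\varphi$ gives

$$\Big|\int\psi\,\{\varphi-\varphi(0)\}\Big|\le\int\psi-\|\psi\|^2.$$

Both assertions follow, the second by homogeneity. ∎

Setting aside $\lfloor n/\log n\rfloor$ observations changes $r_n$ by a factor $1+o(1)$. In constructing procedures we may therefore suppose that an independent pilot estimator $\tilde f$ is available, with values in $[b_0,b_1]$, such that $\sup|\tilde f/f-1|\le1/\log n$ with probability tending to one uniformly on $\Sigma$. A truncated kernel estimator will do. We condition on a pilot satisfying this bound. All remainder terms below are uniform in $f$, in such pilots, and in $x$.

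Fix $t>0$, and let $h=th_n$ and $K_h(y)=h^{-1}K(y/h)$. Define

$$f_n(x)=\frac1n\sum_{i=1}^nK_h(x-X_i),\qquad \hat f_n(x)=\frac1k\sum_{g\in G}f_n(gx),$$

$$\tau(x)=\|K\|\Big(\frac{2\lambda\tilde f(x)}{nh}\Big)^{1/2}=p\,r_n\Big(\frac{\tilde f(x)}t\Big)^{1/2}.$$

By Lemma 1,

$$|Ef_n(x)-f(x)|\le(1-p)Lh^\beta.\tag{2.2}$$

With $a=k^{-1/2}$ and $c=(1-1/k)^{1/2}$, put

$$S=\frac{\hat f_n-E\hat f_n}{a\tau},\qquad D=\frac{f_n-\hat f_n}{c\tau},\qquad\delta=ED,\qquad W=D-\delta.$$

The process $D$ is observable, and $\delta\equiv0$ when $f\in\Sigma_G$. We have the identity

$$Ef_n=\hat f_n+\tau\,(c\delta-aS).\tag{2.3}$$

Also $D(x)=\sum_i\zeta_x(X_i)$, where

$$\zeta_x(y)=\frac{K_h(x-y)-k^{-1}\sum_gK_h(gx-y)}{nc\,\tau(x)}.$$

Let $\Gamma$ be a grid of $N=\lceil\lambda/h\rceil=M^{1+o(1)}$ equally spaced points. The *window* of $x$ is the union of the $k$ arcs $[gx-Rh,gx+Rh]$. Each window meets the windows of $O(\lambda)$ grid points. Let $\Gamma^\circ$ be the set of grid points for which the $k$ arcs are disjoint. The other grid points lie within $O(h)$ of a fixed point of a reflection, so there are $O(\lambda)$ of them.

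**LEMMA 2.** *(a) For $f\in\Sigma$ we have $\sup|f_n-Ef_n|/\tau\le1+o_P(1)$, $E\sup|f_n-f|^2=O(r_n^2)$ and $\operatorname{Var}D(x)=O(1/\lambda)$.*

*If also $\sup|\delta|\le2$, the following hold.*

*(b) For $x\in\Gamma^\circ$ and fixed $u>0$,*

$$P\{S(x)^2+W(x)^2>u\}\le M^{-u+o(1)},\qquad 2\lambda nE\zeta_x(X_1)^2=1+o(1).$$

*Moreover $\max_{x\in\Gamma^\circ}|2\lambda\sum_i\zeta_x(X_i)^2-1|=o_P(1)$.*

*(c) The maximum of $S^2+W^2$ on $\Gamma\setminus\Gamma^\circ$ is $o_P(1)$. So is the largest increment of $(S,W,\delta)$ between points of $T$ at distance at most $1/N$.*

PROOF. Put $Z=(f_n-Ef_n)/\tau$. Each of $Z(x),S(x),W(x)$ has variance $O(1/\lambda)$. Each is a sum of independent centred terms bounded by $O((\lambda nh)^{-1/2})$, which is at most a negative power of $n$. If such a sum has variance at most $(v+o(1))/(2\lambda)$, Bernstein's inequality gives

$$P\{|\text{sum}|>u\}\le M^{-u^2/v+o(1)}.\tag{2.4}$$

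The kernel is Hölder continuous of order $\beta'=\min(\beta,1)$. An increment of $(f_n-Ef_n)/r_n$ over a distance at most $2/N$ thus has variance $O(\lambda^{-1-2\beta'})$. It exceeds a fixed positive number with probability smaller than every power of $1/n$. Take a net of mesh $n^{-A}$, with $A$ so large that increments within the mesh are deterministically $o(1)$. A union bound over pairs in this net shows that the largest increment over distances at most $1/N$ is $o_P(1)$.

Since $\operatorname{Var}Z(x)=(1+o(1))/(2\lambda)$, a union bound over $\Gamma$ gives the first assertion of (a). The moment bound follows from (2.2) and integration of Bernstein's bound for the maximum over the net.

Now let $\sup|\delta|\le2$, and let $\bar f$ be the $G$-average of $f$. Since $K$ is even, $c\tau\delta=K_h*(f-\bar f)$. Lemma 1 then gives $\sup|f-\bar f|=O(r_n)$, so $f(gx)/f(x)\to1$. For $x\in\Gamma^\circ$, the $k$ variables $(f_n-Ef_n)(gx)/\tau(x)$ consequently have covariance matrix $(I+o(1))/(2\lambda)$. The variables $S(x)$ and $W(x)$ are orthonormal linear combinations of them. Applying (2.4) in finitely many directions, and then refining the set of directions, proves the tail bound in (b). The formula for $E\zeta_x^2$ follows from that for $\operatorname{Var}W(x)$. The last assertion of (b) follows from Bernstein's inequality, since $\lambda\zeta_x^2=O(1/(nh))$.

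The first assertion of (c) follows from (2.4) and $\#(\Gamma\setminus\Gamma^\circ)=O(\lambda)$. The increments of $S$ and $W$ are controlled by those of $f_n-Ef_n$, because $\tau(x)/\tau(y)\to1$ for $|x-y|\le1/N$. Finally, the increments of $K_h*(f-\bar f)$ are $O(r_n\lambda^{-\beta'})$, which controls those of $\delta$. ∎

## 3. A test of symmetry.

Define

$$B(0)=1,\qquad B(d)=\tfrac12-d^2\quad(0<d\le\tfrac12),\qquad B(d)=(1-d)^2\quad(\tfrac12\le d\le1).$$

This is Ingster's boundary in our units: an asymmetry of size $d$ can go unnoticed at about $M^{B(d)}$ locations. The function $B$ is nonincreasing and upper semicontinuous, and $B(d)\le(1-d)^2$. Hence

$$\mathcal R=\{(s,w,d):\ |d|\le1,\ s^2+w^2\le B(|d|)\}$$

is compact. Fix $\eta\le\frac14$ with $1/\eta$ an integer, and let $\mathcal R_\eta$ be the closed $6\sqrt\eta$-neighbourhood of $\mathcal R$.

For $0<d<\frac12$ put

$$\Lambda^\pm_{x,d}=\prod_{i=1}^n\{1\pm2\lambda d\,\zeta_x(X_i)\},\qquad Y_{x,d}=\tfrac12(\Lambda^+_{x,d}+\Lambda^-_{x,d}).$$

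All factors are positive for large $n$. We accept symmetry if

$$\sup_{x\in T}|D(x)|\le1+\eta\tag{3.1}$$

and

$$\sum_{x\in\Gamma^\circ}(Y_{x,d}-1)\le M^{1/2+d^2+\eta/2}\quad\text{for all }d\in\{\eta,2\eta,\dots\}\text{ with }d<\tfrac12.\tag{3.2}$$

The sums in (3.2) imitate the likelihood ratios of sparse detection. The product form makes their mean exactly zero at every invariant density.

**LEMMA 3.** *(a) Uniformly on $\Sigma_G$, the test accepts with probability tending to one.*

*(b) Uniformly on $\Sigma$,*

$$P\{\text{the test accepts, and }(S,W,\delta)(x)\notin\mathcal R_\eta\text{ for some }x\in T\}\to0.$$

PROOF. We begin with a variance bound, valid when $\sup|\delta|\le2$. With $\mu=2\lambda d\,\delta(x)/n=O(\lambda/n)$, we have $E\Lambda^\pm_{x,d}=(1\pm\mu)^n$. Thus $EY_{x,d}\ge1$, with equality if $\delta(x)=0$.

By Lemma 2(b), for $x\in\Gamma^\circ$ the normalized products $\Lambda^\pm_{x,d}/E\Lambda^\pm_{x,d}$ have second moment at most

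$$\exp\{(1+o(1))\,n(2\lambda d)^2E\zeta_x(X_1)^2\}=M^{2d^2+o(1)}.$$

If $x$ and $x'$ have disjoint windows, then $\zeta_x\zeta_{x'}=0$. The covariance of the corresponding normalized products is then $(1+O(\lambda^2/n^2))^n-1=O(\lambda^2/n)$. Now $Y_{x,d}/EY_{x,d}$ is a convex combination of the two normalized products at $x$. So for every nonrandom $\Gamma'\subset\Gamma^\circ$,

$$\operatorname{Var}\sum_{x\in\Gamma'}\frac{Y_{x,d}}{EY_{x,d}}\le O(\lambda N)M^{2d^2+o(1)}+O(N^2\lambda^2/n)\le M^{1+2d^2+o(1)}.\tag{3.3}$$

For $f\in\Sigma_G$, Lemma 2(b),(c) give (3.1), and Chebyshev's inequality with (3.3) gives (3.2), each with probability tending to one. This proves (a).

For (b) put $\Gamma_d=\{x\in\Gamma^\circ:|\delta(x)|\ge d+2\eta\}$. We distinguish three cases, which depend only on the nonrandom function $\delta$.

*Case 1: $\sup|\delta|>1+2\eta$.* Since $\operatorname{Var}D(x)\to0$, condition (3.1) fails with probability tending to one.

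*Case 2: $\sup|\delta|\le1+2\eta$, and $\#\Gamma_d>M^{B(d)+2\eta}$ for some $d\in\{\eta,2\eta,\dots,1\}$.* Select greedily $J=\lceil M^{B(d)+\eta}\rceil$ points of $\Gamma_d$ with disjoint windows. The union of these windows has probability $O(Jh)\to0$. By (P), we may compute the joint law of $D$ at the selected points from a Poisson process. The values are then independent, and

$$\log Ee^{2\lambda qW(x)}=n\int(e^{2\lambda q\zeta_x}-1-2\lambda q\zeta_x)f=\lambda q^2+o(\lambda).$$

Let $u=\min(2d,1)$. By (GE), each selected point satisfies $|D(x)|>u+2\eta$ with probability at least $M^{-(u-d)^2-o(1)}$. Since $B(d)\ge(u-d)^2$, the expected number of such points tends to infinity. With probability tending to one, also for the original sample, their number is therefore at least

$$JM^{-(u-d)^2-o(1)}.\tag{3.4}$$

If $d\ge\frac12$, any one of these points violates (3.1). Let $d<\frac12$. Expanding the logarithm and using Lemma 2(b), we find that at each of these points

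$$Y_{x,d}\ge\tfrac12M^{2d|D(x)|-d^2-o_P(1)}\ge M^{3d^2},$$

simultaneously with probability tending to one. By (3.4), the selected points contribute at least

$$JM^{2d^2-o(1)}-J=M^{1/2+d^2+\eta-o(1)}$$

to the sum in (3.2). At the remaining points use $Y_{x,d}\ge Y_{x,d}/EY_{x,d}$. By (3.3), they contribute at least $-M^{1/2+d^2+\eta/2}$ with probability tending to one. So (3.2) fails with probability tending to one.

*Case 3: neither of the above.* By Lemma 2(b),(c) and union bounds, with probability tending to one we have

- $S^2+W^2\le B(d)+3\eta$ on $\Gamma_d$, for each $d\in\{\eta,\dots,1\}$;
- $S^2+W^2\le B(0)+3\eta$ on $\Gamma^\circ$;
- $S^2+W^2\le\eta$ on $\Gamma\setminus\Gamma^\circ$.

Given $x\in\Gamma$, let $d$ be the largest multiple of $\eta$ not exceeding $(|\delta(x)|-2\eta)_+$. Then $d\le1$, $0\le|\delta(x)|-d\le3\eta$ and $S(x)^2+W(x)^2\le B(d)+3\eta$. Hence $(S,W,\delta)(x)$ lies within $3\eta+\sqrt{3\eta}<5\sqrt\eta$ of $\mathcal R$. Lemma 2(c) extends the conclusion from $\Gamma$ to $T$. ∎

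## 4. Confidence bands.

In view of (2.3), we need the range of $cd-as$ on $\mathcal R$ when the observable quantity $w+d$ is given.

**LEMMA 4.** *Let $(s,w,d)\in\mathcal R$ and $\nu=c-1/(2c)$. Then*

$$|cd-as-\nu(w+d)|\le\kappa_\infty^{-1/2}.\tag{4.1}$$

*If $w+d=0$, then $|cd-as|\le\kappa_1^{-1/2}$.*

PROOF. Since $a^2+\nu^2=1/(4c^2)$, the left side of (4.1) equals

$$\Big|\frac d{2c}-(as+\nu w)\Big|\le\frac{|d|+\sqrt{s^2+w^2}}{2c}\le\frac1{2c}=\kappa_\infty^{-1/2}.$$

Now let $w=-d$. If $d=0$, then $|cd-as|\le k^{-1/2}$. Otherwise $s^2+d^2\le B(|d|)$ forces $|d|\le\frac12$ and $s^2+2d^2\le\frac12$. Schwarz's inequality gives

$$(cd-as)^2\le\tfrac12\big(a^2+\tfrac12c^2\big)=\frac{k+1}{4k}.\qquad∎$$

The centre $\hat f_n+\nu\tau D$ suggested by (4.1) is exactly the estimator (1.3).

**THEOREM 1.** *There is a band, honest at level $0$, such that $\|w_n\|_\infty\le1+o_P(1)$ uniformly on $\Sigma$, and*

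$$\|w_n\|_\infty\le\kappa_\infty^{-\gamma}+o_P(1),\qquad\|w_n\|_1\le\kappa_1^{-\gamma}+o_P(1)$$

*uniformly on $\Sigma_G$.*

PROOF. Fix $\varepsilon>0$. For $1\le\kappa\le k$ put

$$H_t(x,\kappa)=\kappa^{-1/2}\tau(x)+(1-p)Lh^\beta=r_n\Big\{p\Big(\frac{\tilde f(x)}{\kappa t}\Big)^{1/2}+(1-p)t^\beta\Big\}.$$

At $t=(\tilde f(x)/\kappa)^{1/(2\beta+1)}$ this equals $\kappa^{-\gamma}r_n\tilde f(x)^\gamma$. Since $b_0\le\tilde f\le b_1$, there is a fixed finite set $\mathcal T$ such that, for all $x$ and $\kappa$,

$$\min_{t\in\mathcal T}(1+\varepsilon)H_t(x,\kappa)\le\kappa^{-\gamma}\tilde r(x),\qquad\text{where }\tilde r(x)=(1+\varepsilon)^2r_n\tilde f(x)^\gamma.\tag{4.2}$$

Let $I_\eta(y)$ be the convex hull of $\{cd-as:(s,w,d)\in\mathcal R_\eta,\ w+d=y\}$. By Lemma 4 and compactness, we can fix $\eta$ so small that the half-length of $I_\eta(y)$ is at most $(1+\varepsilon)\kappa_\infty^{-1/2}$ for all $y$, and at most $(1+\varepsilon)\kappa_1^{-1/2}$ for $|y|\le\eta$.

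Perform the test of section 3 for each $t\in\mathcal T$. Let $C_n(x)$ be the intersection of the intervals

$$f_n(x)\pm(1+\varepsilon)H_t(x,1),\qquad t\in\mathcal T,$$

and, for those $t$ whose test accepts, of the intervals

$$\hat f_n(x)+\tau(x)I_\eta(D(x))+[-(1-p)Lh^\beta,\ (1-p)Lh^\beta].$$

If the intersection is empty, replace it by the point $f_n(x)$ computed with $t=\min\mathcal T$. By (2.2), (2.3), Lemma 2(a) and Lemma 3(b), this band is honest at level $0$.

By (4.2), its half-length is always at most $\tilde r(x)$. It is at most $\kappa_\infty^{-\gamma}\tilde r(x)$ if all tests accept. It is at most $\kappa_1^{-\gamma}\tilde r(x)$ if, in addition, $|D(x)|\le\eta$ for all $t\in\mathcal T$.

On $\Sigma_G$, all tests accept with probability tending to one. Also $P\{|D(x)|>\eta\}\to0$, so the set of $x$ at which the additional condition fails has Lebesgue measure $o_P(1)$. This proves the three bounds up to the factor $(1+\varepsilon)^2$. Letting $\varepsilon$ decrease to zero sufficiently slowly with $n$ removes that factor. ∎

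## 5. Lower bounds for the width.

**THEOREM 2.** *Let $0\le\alpha<1$. Every band honest at level $\alpha$ satisfies, for $q=1$ and $q=\infty$ and every $\varepsilon>0$,*

$$\limsup_{n\to\infty}\ \inf_{f\in\Sigma_G}P_f\{\|w_n\|_q\le\kappa_q^{-\gamma}-\varepsilon\}\le\alpha.\tag{5.1}$$

*For $q=\infty$ the same holds with $\Sigma$ in place of $\Sigma_G$ and $1$ in place of $\kappa_\infty$.*

We first construct the densities used in the proof. Choose an arc of length $1/k$ whose images under $G$ tile $T$. If $G$ contains reflections, this is an arc between consecutive fixed points. Divide it into $m=\lfloor M/\lambda^2\rfloor$ equal arcs $E_j$, and call $U_j=\bigcup_ggE_j$ the $j$-th *cell*.

Fix $\theta\in(0,1)$, and in this section put $h=\theta^{2/(2\beta+1)}h_n$. Then $Lh^\beta=\theta^{2\gamma}r_n$ and $mh\to0$. Let $U_j^\circ$ be obtained by removing a length $(h/m)^{1/2}$ from both ends of each arc $gE_j$. This length is much larger than $h$, and the total length removed from $T$ tends to zero.

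A *state* of cell $j$ is a pair $(v_j,s_j)$ with $v_j\in[-1,1]^G$ and $s_j\in U_j^\circ$. The coordinate of a vector indexed by $e$ is written first. Given the states, put

$$F(y)=1+(1-1/\lambda)Lh^\beta\sum_{j=1}^m\sum_{g\in G}v_{j,g}\,\psi\Big(\frac{y-gs_j}h\Big),\qquad f=F\Big/\int F.$$

The supports of the summands are separated by distances much larger than $h$, so $[F]\le(1-1/\lambda)L$ for large $n$. Also $\int F=1+O(mh^{\beta+1})=1+o(r_n)$. Hence $f\in\Sigma$, and $f\in\Sigma_G$ if all the $v_j$ are constant vectors. Uniformly in the states,

$$\sup|f-1|\to0,\qquad f(s_j)=1+v_{j,e}\,\theta^{2\gamma}r_n+o(r_n).\tag{5.2}$$

We may suppose that the data form a Poisson process with intensity $n'F$, where $n'=n(1+1/\lambda)$. Indeed, this process has at least $n$ points with probability tending to one, and $n$ of them chosen at random form a sample from $f$, to which any given procedure can be applied. The cells now carry independent data. Under a product prior, their states are independent given the data and any auxiliary randomization.

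Let $Q_v$ be the law of the data in a cell with state $(v,s)$. For $v\ne v'$ put $\Delta=\theta|v-v'|$, with the Euclidean norm. If $F,F'$ are the corresponding functions on the cell, Taylor's formula and (2.1) give, for every real $q$,

$$\int\Big(\frac{dQ_v}{dQ_{v'}}\Big)^qdQ_{v'}=\exp\Big\{n'\!\int\big(F^qF'^{\,1-q}-qF-(1-q)F'\big)\Big\}=M^{q(q-1)\Delta^2+o(1)}.\tag{5.3}$$

Define $\xi$ by

$$\log(dQ_v/dQ_{v'})=\lambda(2\Delta\xi-\Delta^2).\tag{5.4}$$

By (5.3), the result (GE) applies to $\xi$ under $Q_{v'}$ and to $\xi-\Delta$ under $Q_v$.

Our priors come in pairs. Fix a vector $v$ and a number $b\in(0,1)$, and let $\bar v$ be the constant vector with the same mean as $v$. Initial states are drawn independently. In this draw some cells are *marked*, and a marked cell has vector $\bar v$ or $-\bar v$. Under $P_0$ the data are generated from the initial states. Under $P_1$ each marked cell is first *switched* from $\pm\bar v$ to $\pm v$, independently with probability $M^{b-1}$. The next lemma is Ingster's bound in this setting.

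**LEMMA 5.** *Suppose that $d=\theta|v-\bar v|<1$ and $b<B(d)$. Then the joint laws of the initial states, the marks and the data under $P_0$ and $P_1$ are at total variation distance $o(1)$.*

PROOF. The case $d=0$ is trivial. Otherwise condition on the initial states and marks. For $z\ge-1$ and $1\le q\le2$ we have $(\sqrt{1+z}-1)^2\le|z|^q$. By (5.3), the squared Hellinger distances of the cells therefore have sum at most

$$M^{1+q(b-1)+q(q-1)d^2+o(1)}.$$

For $d\le\frac12$ take $q=2$, and for $d>\frac12$ take $q=1/d$. In both cases the exponent tends to $q\{b-B(d)\}<0$. ∎

The *first pair of priors* uses two vectors $v^-$ and $v$ with $v^-_e=-1$ and $v_e=1$. Let $s_j$ be the midpoint of $E_j$. With equal probabilities, a cell is unmarked with vector $v^-$ or marked with vector $\bar v$. Call a cell *low* if it is unmarked and *high* if it is switched. By (5.2), $f(s_j)$ equals $1-\theta^{2\gamma}r_n+o(r_n)$ in a low cell and $1+\theta^{2\gamma}r_n+o(r_n)$ in a high cell.

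**LEMMA 6.** *Suppose that $\Delta=\theta|v-v^-|<1+\sqrt b$. Let any rule based on the data assign to each cell one of the names "low" and "high". With $P_1$-probability tending to one, at least one cell is what it is named.*

PROOF. Let $\pi_j$ be the smaller of the posterior probabilities that cell $j$ is low and that it is high. Given the data, the probability that every name is wrong is at most $\prod_j(1-\pi_j)$. The $\pi_j$ are independent, so it suffices to prove that $mE\pi_1\to\infty$.

With $\xi$ as in (5.4) for $v'=v^-$, there is a threshold $u_n$ such that

$$2E\pi_1=\int\min(dQ_{v^-},M^{b-1}dQ_v)=Q_{v^-}(\xi>u_n)+M^{b-1}Q_v(\xi\le u_n).$$

Choose $u$ with $\max(0,\Delta-\sqrt b)<u<\min(1,\Delta)$. If $u_n\le u$, the first term is at least $M^{-u^2+o(1)}$. Otherwise the second is at least $M^{b-1-(\Delta-u)^2+o(1)}$. Both limiting exponents exceed $-1$, while $m=M^{1+o(1)}$. ∎

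We shall use three choices of the vectors.

(i) Take $v=-v^-=(1,\dots,1)$ and $\theta<k^{-1/2}$. Then $\Delta<2$, so Lemma 6 applies with $b$ close to $1$. All the densities lie in $\Sigma_G$.

(ii) Take $v=-v^-=(1,0,\dots,0)$ and $\theta<1$. Again Lemma 6 applies with $b$ close to $1$.

(iii) Take $\theta<\kappa_\infty^{-1/2}=1/(2c)$ and

$$v^-=(-1,\dots,-1),\qquad v=v^-+2\Big(1,\frac1{k-1},\dots,\frac1{k-1}\Big).$$

Here $|v-v^-|=2/c$ and $|v-\bar v|=2c(k-2)/(k-1)$. Therefore

$$\Delta<1+\frac1{k-1},\qquad d\le\frac{k-2}{k-1},\qquad B(d)\ge\frac1{(k-1)^2}.$$

The last inequality uses $B(0)=1$ when $k=2$, and $(k-2)/(k-1)\ge\frac12$ when $k\ge3$. With $b$ slightly below $(k-1)^{-2}$, Lemmas 5 and 6 both apply. Under $P_0$ the density lies in $\Sigma_G$.

PROOF OF THEOREM 2. Fix a small $\varepsilon'>0$. Call $x$ *narrow* if the half-length of $C_n(x)$ is at most $(\theta^{2\gamma}-\varepsilon')r_n$. At a narrow point we can choose from the data a sign $\sigma(x)$ such that $C_n(x)$ misses the $\varepsilon'r_n/2$-neighbourhood of $1+\sigma(x)\theta^{2\gamma}r_n$.

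*Maximal width.* Let $A_n$ be the event that every point is narrow. On $A_n$, name cell $j$ high if $\sigma(s_j)=1$ and low otherwise. For large $n$, a single correct name implies that the band fails to cover $f$. Lemma 6 and honesty give $P_1(A_n)\le\alpha+o(1)$.

With choice (iii), Lemma 5 yields $P_0(A_n)\le\alpha+o(1)$. Since $P_0$ is a mixture over $\Sigma_G$ and $f\to1$ uniformly, (5.1) follows for $q=\infty$ on taking $\theta$ close to $\kappa_\infty^{-1/2}$ and $\varepsilon'$ small. With choice (ii), the bound on $P_1(A_n)$ gives the last assertion of the theorem.

*Mean width.* We use a *second pair of priors*. Take $v$ with $v_e=1$, and suppose that

$$\theta^2|v|^2<b'<b<B(\theta|v-\bar v|).\tag{5.5}$$

A cell has vector $0$ with probability $1-1/\lambda$. Otherwise it is marked, has vector $\pm\bar v$ with a fair random sign, and has position uniformly distributed on $U_j^\circ$. Lemma 5 applies, and $P_0$ is a mixture over $\Sigma_G$.

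Consider densities of the data in cell $j$ with respect to $Q_0$. Let $l_j$ be the marginal density under $P_1$, and let $l_{\sigma,s}$ be the density in state $(\sigma v,s)$. Call $s\in U_j^\circ$ *good* if

$$l_{\sigma,s}/l_j\ge M^{-b'}\quad\text{for both signs }\sigma.$$

Under $Q_0$, we have $\lambda^{-1}\log l_{\sigma,s}\to-\theta^2|v|^2$ in probability by (5.4), and $Q_0(l_j>\lambda)\le1/\lambda$. The marginal law of the cell under $P_1$ is within $1/\lambda$ of $Q_0$ in total variation. So each $s$ is good with $P_1$-probability tending uniformly to one. The good points therefore have measure $1-o_P(1)$.

Let $V$ be the set of points that are both good and narrow. The band fails to cover $f$ if some cell is switched to a state $(\sigma(s)v,s)$ with $s\in V$. For cell $j$, the posterior probability of this is

$$\frac{M^{b-1}}{2\lambda|U_j^\circ|}\int_{V\cap U_j^\circ}\frac{l_{\sigma(s),s}}{l_j}\,ds\ \ge\ \frac{mM^{b-1-b'}}{2\lambda}\,|V\cap U_j^\circ|.$$

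By posterior independence, the posterior probability of coverage is at most $\exp\{-M^{b-b'+o(1)}|V|\}$.

Let $A_n'$ be the event that the narrow points have measure greater than $\varepsilon'$. We have shown that $A'_n$ and coverage occur together with $P_1$-probability $o(1)$. Honesty and Lemma 5 give $P_0(A_n')\le\alpha+o(1)$. Outside $A_n'$ we have

$$\|w_n\|_1\ge(1-\varepsilon')(\theta^{2\gamma}-\varepsilon')-o(1).$$

It remains to see how large $\theta$ can be in (5.5). For $v=(1,\dots,1)$, suitable $b',b$ exist whenever $\theta^2<1/k$. For

$$v=\Big(1,\frac1{k+1},\dots,\frac1{k+1}\Big)$$

we have

$$|v-\bar v|^2=\frac{k(k-1)}{(k+1)^2},\qquad|v|^2+|v-\bar v|^2=\frac{2k}{k+1}.$$

If $\theta^2<(k+1)/(4k)$, then $d=\theta|v-\bar v|<\frac12$ and $\theta^2|v|^2<\frac12-d^2=B(d)$. Thus every $\theta<\kappa_1^{-1/2}$ is allowed by one of the two vectors. This proves (5.1) for $q=1$. ∎

## 6. Estimation of possibly symmetric densities.

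**THEOREM 3.** *Let $\rho_0,\rho_1$ be real numbers. There are estimators $f_n^*$ with*

$$\limsup_{n\to\infty}R_n(f_n^*,\Sigma_G)\le\rho_0\qquad\text{and}\qquad\limsup_{n\to\infty}R_n(f_n^*,\Sigma)\le\rho_1$$

*if and only if $\rho_0\ge k^{-\gamma}$, $\rho_1\ge1$ and $\rho_0+\rho_1\ge2\kappa_\infty^{-\gamma}$.*

PROOF. *Necessity.* Use the first pair of priors with one of the choices (i)–(iii). Put

$$e^-=\max_{j\text{ low}}\Big|\frac{f_n^*(s_j)-1}{r_n}+\theta^{2\gamma}\Big|,\qquad e^+=\max_{j\text{ high}}\Big|\frac{f_n^*(s_j)-1}{r_n}-\theta^{2\gamma}\Big|,$$

an empty maximum being zero. Let $y,z\ge0$ with $y+z<2\theta^{2\gamma}$. Name cell $j$ low if the first absolute value exceeds $y$, and high otherwise. In the latter case the second absolute value exceeds $z$. By Lemma 6, $P_1(e^-\le y,\ e^+\le z)\to0$.

For each $\varepsilon>0$, finitely many such rectangles cover the region $e^-+e^+\le2\theta^{2\gamma}-\varepsilon$. Hence

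$$E_1\min(e^-,2)+E_1\min(e^+,2)\ge2\theta^{2\gamma}-o(1).\tag{6.1}$$

By (5.2), each term is at most $\rho_1+o(1)$. With choice (ii), letting $\theta\uparrow1$ gives $\rho_1\ge1$. With choice (i), each term is at most $\rho_0+o(1)$, which gives $\rho_0\ge k^{-\gamma}$.

With choice (iii), note that $e^-$ depends only on the marks and the data. By Lemma 5, the first term of (6.1) equals $E_0\min(e^-,2)+o(1)\le\rho_0+o(1)$. Letting $\theta\uparrow\kappa_\infty^{-1/2}$ gives the third inequality.

*Sufficiency.* Fix $\varepsilon>0$, and take $C_n$, $\mathcal T$ and $\tilde r$ from the proof of Theorem 1. Let $C_n'(x)$ be the intersection of $C_n(x)$ with the intervals $\hat f_n(x)\pm(1+\varepsilon)H_t(x,k)$, $t\in\mathcal T$. By (4.2), its half-length is at most $k^{-\gamma}\tilde r(x)$. On $\Sigma_G$, Lemma 2(b),(c) give $\sup|S|\le1+o_P(1)$, so $C_n'$ covers $f$ with probability tending to one.

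Let $J_1(x)$ be the set of numbers within $\rho_1\tilde r(x)$ of every point of $C_n(x)$. It is nonempty because $\rho_1\ge1$. Let $J_0(x)$ be the set of numbers within $\rho_0\tilde r(x)$ of every point of $C_n'(x)$. Define $f_n^*(x)$ as the midpoint of $J_0(x)\cap J_1(x)$ if this set is nonempty, and as the midpoint of $J_1(x)$ otherwise. Whenever $C_n$ covers $f$, we have $|f_n^*-f|\le\rho_1\tilde r$.

Let $f\in\Sigma_G$, and suppose that all tests accept and that $C_n'$ covers $f$. Write $C_n(x)=[y,z]$ and $C_n'(x)=[y',z']$. Then

$$J_1(x)=[z-\rho_1\tilde r,\ y+\rho_1\tilde r],\qquad J_0(x)=[z'-\rho_0\tilde r,\ y'+\rho_0\tilde r].$$

The second interval is nonempty because $\rho_0\ge k^{-\gamma}$. The two intervals meet because

$$\max(z-y',\,z'-y)\le z-y\le2\kappa_\infty^{-\gamma}\tilde r\le(\rho_0+\rho_1)\tilde r.$$

So $|f_n^*-f|\le\rho_0\tilde r$ with probability tending to one, uniformly on $\Sigma_G$.

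Whatever the data and the pilot, $f_n^*$ is within $O(r_n)$ of the estimator $f_n$ with $t=\min\mathcal T$. By Lemma 2(a), the normalized loss has a bounded second moment, so the exceptional events contribute $o(1)$ to the risk. The limiting risks are thus at most $(1+\varepsilon)^2\rho_0$ and $(1+\varepsilon)^2\rho_1$. Finally let $\varepsilon$ decrease slowly to zero. ∎

Taken separately, the asymptotic minimax risks on $\Sigma_G$ and $\Sigma$ are $k^{-\gamma}$ and $1$. Theorem 3 decides when one estimator has both.

**COROLLARY.** *For each $\beta>0$ there is a finite integer $k(\beta)\ge13$ such that an estimator asymptotically minimax on both $\Sigma_G$ and $\Sigma$ exists if and only if $k\le k(\beta)$. We have $k(1)=51$, and $k(\beta)=13$ for all sufficiently small $\beta$.*

PROOF. The condition is $1+k^{-\gamma}\ge2\kappa_\infty^{-\gamma}$. With $x=1/k$ it reads

$$(1+x^\gamma)(1-x)^\gamma\ge2^{1-2\gamma}.\tag{6.2}$$

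The logarithm of the left side is concave in $x$, so the solutions form an interval. They exclude all small $x$, because $\gamma<\frac12$.

For $2\le k\le13$ we have $16(k-1)^2\ge k^3$, that is, $\kappa_\infty^2\ge k$. Hence $1+k^{-\gamma}\ge2k^{-\gamma/2}\ge2\kappa_\infty^{-\gamma}$. For $k=14$, the function $1+k^{-\gamma}-2\kappa_\infty^{-\gamma}$ vanishes at $\gamma=0$ and has derivative $\log(\kappa_\infty^2/k)<0$ there.

For $\beta=1$, condition (6.2) becomes $(1+k^{-1/3})^3(1-1/k)\ge2$. The left side is $2.006\ldots$ at $k=51$ and $1.999\ldots$ at $k=52$. ∎

For the reflection considered by Yamato, $k=\kappa_1=\kappa_\infty=2$. In the present setting, a suitable preliminary test therefore keeps the entire doubling of the sample size, both for estimators and for honest bands. Theorem 2 shows that for every larger group the maximal width of an honest band falls short of the full gain.
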